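\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace}

\newcommand{\hyltl}{\textsf{HyLTL}\xspace}
\newcommand{\hyltlp}{\textsf{HyLTL}$^+$\xspace}
\newcommand{\ltl}{\textsf{LTL}\xspace}
\newcommand{\X}{\mathop{\mathbf X}\nolimits}
\newcommand{\F}{\mathop{\mathbf F}\nolimits}
\newcommand{\G}{\mathop{\mathbf G}\nolimits}
\newcommand{\U}{\mathbin{\mathbf U}}
\newcommand{\R}{\mathbin{\mathbf R}}
\newcommand{\bbR}{\mathbb R}
\newcommand{\autH}{\mathcal H}
\newcommand{\FC}{\mathit{FC}}
\newcommand{\acc}{\mathit{acc}}
\newcommand{\Dyn}{\mathrm{Dyn}}
\newcommand{\Res}{\mathrm{Res}}
\newcommand{\Start}{\mathrm{Start}}
\newcommand{\Step}{\mathrm{Step}}
\newcommand{\Cert}{\mathrm{Cert}}
\newcommand{\In}{\mathrm{In}}
\newcommand{\Out}{\mathrm{Out}}
\newcommand{\term}[1]{[\![#1]\!]}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
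\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{Translating full \hyltl into polynomial-size\\ hybrid automata with auxiliary variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Model checking a hybrid system against the temporal logic \hyltl relies on a translation of formulas into hybrid automata. The known translation is exact for formulas without negated flow constraints, and it can produce exponentially many locations. Negations are handled by cutting trajectories with an extra action, a method that, as we show, cannot work in general for constraints on derivatives.
In this paper we give an exact translation of the whole logic, assuming absolutely continuous trajectories and total continuous operators. It takes polynomial time, adds no actions, and returns an automaton with a single location. The automaton uses hidden auxiliary variables with an initial condition, and nonlinear constraints involving $\sin$, $\cos$ and $\max$. One auxiliary variable suffices if no negated constraint contains a derivative, or if trajectories are continuously differentiable; this is optimal in the worst case. Otherwise $2d+2$ suffice, where $d$ is the number of variables whose derivatives occur in negated constraints. For derivative-free polynomial constraints with rational coefficients, we also give a decidable characterization of the formulas that need no auxiliary variable.
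\end{abstract}

\section{Introduction}

A \emph{hybrid system} alternates phases of continuous evolution with instantaneous discrete events, as happens when a digital controller drives a physical plant. The standard model for such systems is the \emph{hybrid automaton}~\cite{Alur95}, a finite graph whose vertices carry differential constraints and whose edges carry guards and resets. The \emph{model checking problem} asks whether all behaviors of an automaton meet a specification. It is undecidable already for reachability~\cite{Henzinger98}, and tools such as PhaVer~\cite{Frehse08} and SpaceEx~\cite{Frehse11} therefore work with approximations of the reachable states.

Several logics describe properties beyond reachability. Signal Temporal Logic was designed for monitoring real-valued signals~\cite{Maler04}. Yu, Lee and Bae~\cite{Yu26} recently translated it into hybrid automata through a singly exponential tableau. Their construction concerns state predicates on signals of bounded duration and finite variability, and it takes discrete steps where the truth of subformulas changes. The logic HRELTL~\cite{Cimatti09} admits predicates on derivatives, and a fragment of it is analyzed by reduction to discrete-time satisfiability.

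The closest work to ours is that of Bresolin on \hyltl~\cite{Bresolin13a,Bresolin13b}, a version of \ltl whose atoms are actions and flow constraints. The main theorem of~\cite{Bresolin13b} turns each formula of the fragment \hyltlp, where flow constraints are never negated, into an equivalent B\"uchi hybrid automaton, of exponential size in the worst case. The restriction matters, because model checking negates the specification: even the invariant $\G(x\ge0)$ leads outside the fragment. A negated flow constraint says that a violation occurs at \emph{some} instant, whereas a location constrains \emph{all} instants. In~\cite{Bresolin13b} the gap is bridged by a new action that cuts a trajectory at the violation. We will see that no translation based on cuts alone is correct once derivatives may be negated (Proposition~\ref{prop:split}).

In this paper we extend the translation from \hyltlp to all of \hyltl and reduce its size from exponential to polynomial (Theorem~\ref{thm:main}). We assume that trajectories are absolutely continuous and operators are total and continuous. Our automaton has one location, never cuts a trajectory, and detects even violations that last a single instant. It has hidden auxiliary variables with an initial condition; neither improvement is possible without such variables. Their number is one if no derivative is negated, and $2d+2$ if the derivatives of $d$ variables occur in negated constraints, whatever the length of the formula. On continuously differentiable trajectories one variable suffices for every formula. The construction uses $\sin$, $\cos$ and $\max$, which can be traded for exponentially many locations (Theorem~\ref{thm:variants}). Finally, for derivative-free rational polynomial constraints, we determine which formulas can be translated with no auxiliary variable. This class is decidable, and it is strictly more expressive than \hyltlp (Theorem~\ref{thm:zero} and Proposition~\ref{prop:strict}).

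The discrete part of the construction is assembled from known ideas: symbolic tableaux~\cite{Clarke97}, breakpoints~\cite{Miyano84}, the replacement of fairness by a guessed countdown~\cite{Apt83}, and the use of the sine to access integers through real variables~\cite{Richardson68}. Auxiliary continuous variables are also familiar from proofs of invariance~\cite{Platzer12}. The new ingredient is a set of flow constraints that certifies the \emph{violation} of another flow constraint.

\section{Preliminaries}

Let $X$ be a finite set of real variables. A \emph{trajectory} over $X$ is an absolutely continuous function $\tau:[0,t_{\max}]\to\bbR^X$ with $t_{\max}\ge0$. Its \emph{first} and \emph{last states} are $\tau(0)$ and $\tau(t_{\max})$, and it is a \emph{point trajectory} if $t_{\max}=0$. A \emph{subtrajectory} is a restriction to a closed subinterval, shifted to start at time $0$. We write $\tau\cdot\tau'$ for the concatenation of two trajectories, the second of which starts where the first ends. The definition in~\cite{Bresolin13b} asks only for differentiability almost everywhere. We add the usual requirement of absolute continuity, without which a step function would solve $\dot x=0$.

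\emph{Terms} are formed from variables, real constants and operators. The operators include $+$, $-$ and $\cdot$, and each denotes a total continuous function. A \emph{constraint} compares two terms by one of $<,\le,=,\ne,\ge,>$. By subtracting, and squaring if necessary, we can write every constraint as $g\rhd0$ with ${\rhd}\in\{\ge,>\}$. We use two kinds of constraints.

\begin{itemize}
\item A \emph{jump constraint} relates the values $\tilde x$ of the variables before a discrete event to their values $x$ after it.
\item A \emph{flow constraint} $f$ relates the variables $x$ and their derivatives $\dot x$. We write $D(f)$ for the set of variables that occur dotted in $f$, and call $f$ \emph{derivative-free} if $D(f)=\emptyset$.
\end{itemize}

A derivative-free constraint is \emph{tested} at every instant of a trajectory. Any other flow constraint $f$ is tested at the interior instants where all variables of $D(f)$ are differentiable. A trajectory $\tau$ \emph{violates} $f$ at $t$ if $f$ is tested and false at $t$. It \emph{respects} $f$, written $\tau\vdash f$, if there is no such $t$. One may prefer, as in~\cite{Bresolin13b}, to test derivatives only where the whole vector of variables $X$ is differentiable. This is the special case in which $0\cdot\dot x$, for all $x\in X$, is added to each constraint over $X$ that contains a derivative.

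Two consequences of the definition will be used repeatedly. A subtrajectory respects all the flow constraints respected by the whole trajectory. A point trajectory respects every constraint that contains a derivative.

\section{\hyltl: syntax and semantics}

Fix a finite set $A$ of actions. The formulas of \hyltl~\cite{Bresolin13a} are given by
\[
\varphi::=\top\mid\bot\mid f\mid a\mid\neg\varphi\mid\varphi\land\varphi\mid\varphi\lor\varphi\mid\X\varphi\mid\varphi\U\varphi\mid\varphi\R\varphi,
\]
where $f$ is a flow constraint over $X$ and $a\in A$. A \emph{hybrid trace} is an infinite sequence $\alpha=\tau_1a_1\tau_2a_2\dots$ of trajectories and actions. Truth at a position $i\ge1$ follows the usual Boolean rules and the clauses below:
\begin{itemize}
\item $\alpha,i\Vdash f$ iff $\tau_i\vdash f$;
\item $\alpha,i\Vdash a$ iff $i>1$ and $a_{i-1}=a$;
\item $\alpha,i\Vdash\X\psi$ iff $\alpha,i+1\Vdash\psi$;
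\item $\alpha,i\Vdash\psi_1\U\psi_2$ iff $\psi_2$ is true at some $j\ge i$ and $\psi_1$ is true at $i,\dots,j-1$;
\item $\alpha,i\Vdash\psi_1\R\psi_2$ iff $\alpha,i\nVdash\neg\psi_1\U\neg\psi_2$.
\end{itemize}
We abbreviate $\top\U\psi$ by $\F\psi$ and $\bot\R\psi$ by $\G\psi$. A \emph{model} of $\varphi$ is a trace $\alpha$ with $\alpha,1\Vdash\varphi$.

We keep formulas in negation normal form, and treat the literals $f,\neg f,a,\neg a$ as having no proper subformulas. The size $|\varphi|$ counts all symbols, including those inside constraints. We put
\[
\FC^-=\{f\mid\neg f\text{ occurs in }\varphi\},\qquad k=|\FC^-|,\qquad D=\bigcup_{f\in\FC^-}D(f),\qquad d=|D|.
\]
The fragment \hyltlp consists of the formulas with $k=0$.

\section{Hybrid automata with auxiliary variables}

We use the automata of~\cite{Bresolin13b}, and allow some of their variables to be hidden.

\begin{definition}
A \emph{B\"uchi hybrid automaton (BHA)} over $X$ and $A$ consists of:
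\begin{enumerate}
\item a finite set $Z$ of \emph{auxiliary variables}, disjoint from $X$;
\item a finite set of \emph{locations}, some marked \emph{initial} and some \emph{final}, and a set of \emph{edges} $(\ell,a,\ell')$ with $a\in A$;
\item for each location $\ell$, a finite set $\Dyn(\ell)$ of flow constraints over $X\cup Z$;
\item for each edge, a finite set $\Res(\ell,a,\ell')$ of jump constraints over $X\cup Z$;
\item for each initial location $\ell$, a finite set $\Theta(\ell)$ of derivative-free constraints over $Z$.
\end{enumerate}
A BHA is \emph{plain} if $Z$ and all the sets $\Theta(\ell)$ are empty.
\end{definition}

\begin{definition}
A \emph{run} on $\alpha=\tau_1a_1\tau_2a_2\dots$ is a sequence of locations $\ell_i$ and of trajectories $\hat\tau_i$ over $X\cup Z$, with $\hat\tau_i$ extending $\tau_i$ on the same domain, such that:
\begin{enumerate}
\item $\ell_1$ is initial and the first state of $\hat\tau_1$ satisfies $\Theta(\ell_1)$;
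\item each $\hat\tau_i$ respects $\Dyn(\ell_i)$;
\item each $(\ell_i,a_i,\ell_{i+1})$ is an edge, whose jump constraints hold between the last state of $\hat\tau_i$ and the first state of $\hat\tau_{i+1}$.
\end{enumerate}
The trace is \emph{accepted} if some run on it visits final locations infinitely often. A BHA is \emph{equivalent} to $\varphi$ if it accepts exactly the models of $\varphi$.
\end{definition}

Plain BHA are the automata of~\cite{Bresolin13b}. The initial condition $\Theta$ cannot be omitted. Without it, acceptance would be preserved by deleting an initial part of $\tau_1$, and the truth of $\neg(x\ge0)$ is not. Our translations are correct trace by trace, so they remain correct if Zeno traces are excluded.

\section{Model checking \hyltl}

Let a system be given by a plain BHA $\autH_S$ with all locations final. For a BHA $\autH$ over the same $X$ and $A$, the product $\autH_S\|\autH$ pairs the locations, synchronizes on each action, and collects the constraints of both components. Whether a constraint is respected depends only on the variables occurring in it, so the product accepts the traces accepted by both. If $\autH$ is equivalent to $\neg\varphi$, the system therefore satisfies $\varphi$ exactly when the product accepts nothing. The known source of such automata is the following theorem.

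\begin{theorem}[\cite{Bresolin13a,Bresolin13b}]\label{thm:old}
For each formula of \hyltlp one can construct an equivalent plain BHA.
\end{theorem}

The remaining formulas are treated in~\cite{Bresolin13b} by cutting trajectories. Given a finite set $A'$ of new actions, a \emph{splitting} of $\alpha$ is obtained by cutting each trajectory into finitely many consecutive subtrajectories, possibly points, and inserting an action of $A'$ at each cut. Lemma~1 of~\cite{Bresolin13b} replaces $\neg f$ by the requirement that some piece respects the pointwise complement of $f$. If $f$ contains a derivative, any point piece meets this requirement, so the lemma fails for such $f$. Theorem~\ref{thm:old} is not affected. The next proposition shows that no other use of cuts alone can repair the lemma.

\begin{proposition}\label{prop:split}
Let $X=\{x\}$. There is no plain BHA over $X$ and $A\cup A'$ such that the models of $\neg(\dot x=0)$ are exactly the traces with an accepted splitting.
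\end{proposition}

\begin{proof}
Suppose there is one. Consider its derivative-free flow constraints, and its jump constraints with $\tilde x$ replaced by $x$. These are finitely many conditions $g(x)\rhd0$ with $g$ continuous. On an open interval, such a $g$ either vanishes identically or has a constant nonzero sign on an open subinterval. Treating the conditions in turn, we find a nonempty open interval $J$ on which all of them have constant truth value.

Fix $p\in J$. Let $\tau:[0,2]\to J$ be piecewise affine and nonconstant, with $\tau(t)=p$ for $t\ge1$. The trace $\tau a\tau a\dots$ is a model, so there is an accepting run on one of its splittings. In the first copy of $\tau$, replace each piece on $[t,t']$ by the piece on $[\max(t,1),\max(t',1)]$.

A new piece is either a subtrajectory of the old one or the point trajectory at $p$. It respects the constraints of its location in both cases, in the second by the choice of $J$. The jumps at the cuts now occur at the value $p$, and remain valid by the choice of $J$. All later steps are unchanged. Thus the automaton accepts a splitting of a trace whose first trajectory is constant, a contradiction.
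\end{proof}

Plain automata also suffer the familiar blow-up of \ltl.

\begin{proposition}\label{prop:exp}
Let $A=\{o_0,\dots,o_n\}$. A plain BHA equivalent to the \hyltlp formula $\F o_1\land\dots\land\F o_n$ has at least $2^n$ locations.
\end{proposition}

\begin{proof}
Use the same constant trajectory at all positions. For $I\subseteq\{o_1,\dots,o_n\}$, take the model that performs the actions of $I$, then those of $\{o_1,\dots,o_n\}\setminus I$, and then $o_0$ forever. Let $\ell_I$ be the location of an accepting run after the first $|I|$ actions. If $\ell_I=\ell_J$ and $J\not\subseteq I$, we can follow the run for $I$ up to this point and the run for $J$ afterwards. The resulting accepted trace omits the actions of $J\setminus I$. Hence the locations $\ell_I$ are distinct.
\end{proof}

\section{A construction for the full logic}

Auxiliary variables remove both obstacles. Given a formula $\varphi$ of \hyltl, we proceed in three steps:
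\begin{enumerate}
\item[\it A.] the temporal structure of $\varphi$ is described by Boolean formulas over polynomially many bits;
\item[\it B.] each negated flow constraint is replaced by positive constraints that certify a violation;
\item[\it C.] the bits, the acceptance condition and one of the variables of step B are stored together in a single real variable.
\end{enumerate}

\subsection{From \hyltl to Boolean labellings}

We introduce a bit $b_\psi$ for each subformula $\psi$, a bit $e_\psi$ for each until subformula $\psi$, a bit $\acc$, and bits $\lambda_{f,j}$ for $f\in\FC^-$ and $1\le j\le k$. The index $j$, called the \emph{level}, will record the order in which violations occur along a trajectory. The total number of bits is $M=O(|\varphi|^2)$.

The formula $\Start$ is the conjunction of $b_\varphi$ and of $\neg b_a$ for each action $a$ that is a subformula. For $a\in A$, the formula $\Step_a$ is the conjunction of the clauses of Table~\ref{tab:step} over all subformulas. Primed bits refer to the next position.

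\begin{table}[t]
\[
\renewcommand{\arraystretch}{1.2}
\begin{array}{l@{\qquad}l}
\hline
\text{subformula }\psi&\text{clauses}\\
\hline
\bot&\neg b_\psi\\
\neg a,\text{ or an action other than }a&\neg b'_\psi\\
\neg f&b_\psi\to\lambda_{f,1}\lor\dots\lor\lambda_{f,k}\\
\psi_1\land\psi_2&b_\psi\to b_{\psi_1}\land b_{\psi_2}\\
\psi_1\lor\psi_2&b_\psi\to b_{\psi_1}\lor b_{\psi_2}\\
\X\psi_1&b_\psi\to b'_{\psi_1}\\
\psi_1\R\psi_2&b_\psi\to b_{\psi_2}\land(b_{\psi_1}\lor b'_\psi)\\
\psi_1\U\psi_2&b_\psi\to b_{\psi_2}\lor(b_{\psi_1}\land b'_\psi),\\
&(\acc\lor e_\psi)\land b_\psi\land\neg b_{\psi_2}\to e'_\psi,\qquad e_\psi\to\neg\acc\\
\hline
\end{array}
\]
\caption{The clauses of $\Step_a$. Other subformulas contribute no clause.}\label{tab:step}
\end{table}

A \emph{labelling} of $\alpha=\tau_1a_1\tau_2a_2\dots$ is a sequence $m_1,m_2,\dots$ of truth assignments to the bits such that:
\begin{enumerate}
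\item[(L1)] $m_1$ satisfies $\Start$, and each pair $(m_i,m_{i+1})$ satisfies $\Step_{a_i}$;
\item[(L2)] $\acc$ is true in infinitely many $m_i$;
\item[(L3)] if $b_f$ is true in $m_i$ then $\tau_i\vdash f$, and if $\lambda_{f,j}$ is true in $m_i$ then $\tau_i\nvdash f$.
\end{enumerate}

\begin{lemma}\label{lem:label}
A trace with a labelling is a model of $\varphi$. Conversely, let $\alpha$ be a model, and choose a level $j_i(f)$ for each $i$ and each $f\in\FC^-$ violated by $\tau_i$. Then $\alpha$ has a labelling in which the true $\lambda$-bits of $m_i$ are exactly the bits $\lambda_{f,j_i(f)}$.
\end{lemma}

\begin{proof}
Given a labelling, we show by induction on $\psi$ that $\alpha,i\Vdash\psi$ whenever $b_\psi$ is true in $m_i$.
\begin{itemize}
\item For constants and literals this follows from (L1) and (L3). For $\land$, $\lor$ and $\X$ it follows from the corresponding clause.
\item Let $\psi=\psi_1\R\psi_2$. The bits $b_\psi$ and $b_{\psi_2}$ stay true from $i$ up to and including the first position where $b_{\psi_1}$ is true, or forever if there is none. So $\psi$ holds at $i$.
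\item Let $\psi=\psi_1\U\psi_2$, and suppose $b_{\psi_2}$ is false at all positions from $i$ on. Then $b_\psi$ is true at all of them. By (L2), $\acc$ is true at one of them. After that position $e_\psi$ is always true and $\acc$ always false, contradicting (L2). So there is a first $j\ge i$ where $b_{\psi_2}$ is true, and $b_{\psi_1}$ is true at $i,\dots,j-1$.
\end{itemize}
Since $b_\varphi$ is true in $m_1$, the trace is a model.

For the converse, make $b_\psi$ true in $m_i$ iff $\alpha,i\Vdash\psi$, and set the $\lambda$-bits as prescribed. This satisfies (L3), $\Start$, and all clauses not involving the bits $e_\psi$. Call $\psi=\psi_1\U\psi_2$ \emph{pending} at a position where $\psi$ holds and $\psi_2$ does not. No formula is pending at all positions from some point on. We can thus divide the positions into consecutive finite nonempty segments such that no until subformula is pending throughout a segment.

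Make $\acc$ true exactly at the first position of each segment. Make $e_\psi$ true at $i$ iff $i$ is not first in its segment and $\psi$ is pending at all earlier positions of the segment. Then (L2) and $e_\psi\to\neg\acc$ hold. If $\acc\lor e_\psi$ holds at $i$ and $\psi$ is pending at $i$, then $\psi$ has been pending since the segment began. Hence $i+1$ lies in the same segment, and $e_\psi$ is true there.
\end{proof}

\subsection{Certifying the violation of a flow constraint}

A continuous variable $r$ that starts below $2j$ and ends above $2j$ must take the value $2j$. We impose constraints that force $f$ to be false at that moment and are harmless when $r$ is far from $2j$. If $f$ contains derivatives, they must also force these derivatives to \emph{exist}. Otherwise the crossing could be placed at a corner of the trajectory, where $f$ is not tested. For this purpose we guess a tangent line, with base point $p$ and velocity $v$, and compare the trajectory with it by means of a clock $c$.

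Let $Y=\{r\}$ if $d=0$, and $Y=\{r,c\}\cup\{p_x,v_x\mid x\in D\}$ otherwise. For $f\in\FC^-$, write the pointwise complement of $f$ as $h_f\rhd_f0$ with ${\rhd_f}\in\{\ge,>\}$. Let $H_f$ be $h_f$ with each $\dot x$ replaced by $v_x$, and let
\[
E_f=\sum_{x\in D(f)}(x-p_x-c\,v_x)^2 .
\]
For a level $j$, put $s=r-2j$. The set $\Cert(f,j)$ contains the derivative-free constraint
\begin{equation}
H_f+(1+H_f^2)\,s^2\rhd_f0.\tag{C1}
\end{equation}
If $D(f)\ne\emptyset$, it also contains
\begin{gather}
(1-s^2)\,c^2\le s^2,\tag{C2}\\
(1-s^2)\Big((\dot c-1)^2+\sum_{x\in D(f)}(\dot p_x^2+\dot v_x^2)\Big)\le0,\tag{C3}\\
(1-s^2)\,E_f\le c^2s^2.\tag{C4}
\end{gather}
The constraints $\In(f,j)$ and $\Out(f,j)$ are $s\le0$ and $s\ge0$ if $f$ is derivative-free, and $s<0$ and $s>0$ otherwise. A trajectory over $X\cup Y$ \emph{certifies} $(f,j)$ if it respects $\Cert(f,j)$, its first state satisfies $\In(f,j)$, and its last state satisfies $\Out(f,j)$.

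\begin{lemma}\label{lem:sound}
A trajectory that certifies $(f,j)$ violates $f$.
\end{lemma}

\begin{proof}
By continuity $s(t_0)=0$ for some $t_0$, and (C1) gives $H_f(t_0)\rhd_f0$. If $f$ is derivative-free, this is a violation.

Otherwise $t_0$ is interior, because $\In$ and $\Out$ are strict. By (C2), $c(t_0)=0$. Choose an open interval around $t_0$ on which $|s|\le1/2$. By (C3), almost everywhere on it $\dot c=1$ and $\dot p_x=\dot v_x=0$ for $x\in D(f)$. By absolute continuity, on this interval $c(t)=t-t_0$ and $p_x,v_x$ are constant. Now (C4) yields
\[
|x(t)-p_x-(t-t_0)v_x|\le2\,|s(t)|\,|t-t_0|\qquad(x\in D(f)).
\]
Since $s(t)\to0$ as $t\to t_0$, each $x\in D(f)$ is differentiable at $t_0$, with derivative $v_x$. So $f$ is tested at $t_0$, and $h_f(t_0)=H_f(t_0)\rhd_f0$ says that it is false there.
\end{proof}

The next lemma shows that the same variables can certify all the violations on a trajectory at once.

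\begin{lemma}\label{lem:complete}
Let $\tau$ be a trajectory over $X$, and let $V$ be the set of constraints of $\FC^-$ that it violates. There are levels $j(f)$, for $f\in V$, and an extension of $\tau$ to $X\cup Y$ with $1\le r\le2k+1$ that certifies all the pairs $(f,j(f))$.
\end{lemma}

\begin{proof}
If $V=\emptyset$, let all variables of $Y$ equal $1$. Otherwise pick one instant of violation for each $f\in V$. Let $t_1<\dots<t_q$ be the distinct instants picked, so that $q\le k$, and let $t_{j(f)}$ be the one picked for $f$.

Choose $\delta>0$ so that the intervals $I_j=[t_j-\delta,t_j+\delta]$ are disjoint. If $d>0$, define on $I_j$
\[
c(t)=t-t_j,\qquad p_x(t)=x(t_j),\qquad v_x(t)=\dot x(t_j),
\]
using $0$ when $\dot x(t_j)$ is undefined, and extend these to continuous piecewise affine functions.

It remains to define $r$. For $f\in V$, $j=j(f)$ and $t\in I_j\setminus\{t_j\}$ in the domain of $\tau$, put
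\[
\eta_f(t)=|t-t_j|+\sqrt{|H_f(t)-H_f(t_j)|}+\frac{\sqrt{E_f(t)}}{|t-t_j|}.
\]
The function $H_f$ is continuous along the trajectory, and the variables of $D(f)$ are differentiable at $t_j$. Hence $\eta_f(t)\to0$ as $t\to t_j$. Choose $\delta>\delta_1>\delta_2>\cdots$ tending to $0$ such that, for all $f\in V$,
\[
\eta_f(t)\le2^{-n}\quad\text{whenever }0<|t-t_{j(f)}|\le\delta_n .
\]
Let $\mu:\bbR\to[-1,1]$ be the odd function that equals $1$ on $[\delta_1,\infty)$ and, for each $n\ge1$, increases affinely from $2^{-n}$ to $2^{1-n}$ on $[\delta_{n+1},\delta_n]$. It is the integral of an integrable function, and so is absolutely continuous. Define
\[
r(t)=1+\sum_{i=1}^{q}\bigl(1+\mu(t-t_i)\bigr).
\]
Clearly $1\le r\le2k+1$.

Fix $f\in V$, and let $j=j(f)$ and $s=r-2j$. For $t\ge t_j$, the summands with $i<j$ equal $2$ and those with $i>j$ are nonnegative, so $s(t)\ge\mu(t-t_j)$. Symmetrically, $s(t)\le\mu(t-t_j)$ for $t\le t_j$. Thus $s(t)$ has the sign of $t-t_j$, and $|s(t)|\ge\mu(|t-t_j|)$. This gives $\In(f,j)$ and $\Out(f,j)$, since $t_j$ is interior when $D(f)\ne\emptyset$. We check $\Cert(f,j)$ at an arbitrary instant $t$.
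\begin{itemize}
\item Suppose $t=t_j$. Then $s=0$, and (C1) says that $f$ is false at $t_j$, which is the case. Both sides of (C2)--(C4), if present, are zero.
\item Suppose $|s(t)|\ge1$. The left side of (C1) is at least $H_f+1+H_f^2>0$. In (C2)--(C4) the left sides are nonpositive and the right sides nonnegative.
\item Otherwise $0<|t-t_j|<\delta_1$, so $|t-t_j|\in[\delta_{n+1},\delta_n]$ for some $n\ge1$, and $\eta_f(t)\le2^{-n}\le|s(t)|$. It follows that $s^2>|H_f(t)-H_f(t_j)|$. Hence $H_f(t)+s^2>H_f(t_j)\ge0$, which gives (C1). If $D(f)\ne\emptyset$, it also follows that $c^2\le s^2$ and $E_f\le c^2s^2$, which give (C2) and (C4). The second factor of (C3) is zero in the interior of $I_j$.\qedhere
\end{itemize}
\end{proof}

\subsection{From labellings and certificates to $\autH_\varphi$}

Let $z$ be a new variable subject to the flow constraints $z>0$ and $\sin z>0$. Along a trajectory, $z$ stays in one of the \emph{blocks} $B_n=(2\pi n,2\pi n+\pi)$, with $n\in\mathbb N$. The number $n$ will hold the discrete information, and the position of $z$ inside $B_n$ will play the role of $r$. From now on, $r$ abbreviates the term
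\[
-(2k+2)\cos z,
\]
which maps each block diffeomorphically onto $(-2k-2,2k+2)$.

Number the bits $1,\dots,M$. We say that $n$ \emph{encodes} the assignment in which bit $l$ is true iff $\lfloor n/2^{l-1}\rfloor$ is odd. If $z=2\pi(n+\varepsilon)$ with $0<\varepsilon<1/2$, then $z/2^l=\pi(n+\varepsilon)/2^{l-1}$. Therefore the term $-\sin(2^{-l}z)$ is nonzero on $B_n$, and it is positive exactly when bit $l$ is true.

For a Boolean formula $\beta$, let $\term\beta$ be obtained by expanding implications, replacing each bit by its term, and replacing $\top,\neg,\lor,\land$ by $1,-,\max,\min$. Here $\min(u,u')=-\max(-u,-u')$. On $B_n$ the term $\term\beta$ is nonzero, and it is positive exactly when the encoded assignment satisfies $\beta$. For a constraint $g\rhd0$ we write
\[
\beta\Rightarrow(g\rhd0)\qquad\text{for the constraint}\qquad\max(-\term\beta,\,g)\rhd0 .
\]
This constraint is tested at the same instants as $g\rhd0$. It is always true in blocks where $\beta$ is false, and it is equivalent to $g\rhd0$ in the other blocks.

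\begin{definition}\label{def:H}
The BHA $\autH_\varphi$ has auxiliary variables $(Y\setminus\{r\})\cup\{z\}$, one location $\ell$, which is initial and final, and one loop for each $a\in A$. With $(f,j)$ ranging over $\FC^-\times\{1,\dots,k\}$, its constraints are as follows.
\begin{enumerate}
\item $\Dyn(\ell)$ contains $z>0$, $\sin z>0$, the constraint $b_{f'}\Rightarrow f'$ for each flow constraint $f'$ that occurs unnegated in $\varphi$, and $\lambda_{f,j}\Rightarrow\gamma$ for each $\gamma\in\Cert(f,j)$.
\item $\Theta(\ell)$ contains $\term\Start>0$ and $\lambda_{f,j}\Rightarrow\In(f,j)$.
\item $\Res(\ell,a,\ell)$ contains:
\begin{itemize}
\item $\term{\Step_a}>0$, with unprimed bits read from $\tilde z$ and primed bits from $z$;
\item $\lambda_{f,j}\Rightarrow\Out(f,j)$, evaluated on $\tilde z$, and $\lambda_{f,j}\Rightarrow\In(f,j)$, evaluated on $z$;
\item the \emph{countdown} constraint $\neg\acc\Rightarrow(\tilde z-z-4\ge0)$, with $\acc$ read from $\tilde z$.
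\end{itemize}
\end{enumerate}
\end{definition}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $\varphi$ be any formula of \hyltl, with total continuous operators. For every hybrid trace $\alpha$ with absolutely continuous trajectories, $\autH_\varphi$ accepts $\alpha$ if and only if $\alpha,1\Vdash\varphi$.

The automaton has one location and no new actions. It has one auxiliary variable if $d=0$, and $2d+2$ otherwise. It uses only the operators of $\varphi$ and $+,-,\cdot,\sin,\cos,\max$, has $O(|A|\,|\varphi|^2)$ symbols, and can be constructed in polynomial time.
\end{theorem}

\begin{proof}
Suppose there is a run on $\alpha$. Let $B_{n_i}$ be the block containing $z$ along the $i$-th trajectory, and let $m_i$ be the assignment encoded by $n_i$. The initial and jump constraints give (L1). If $\acc$ is false in $m_i$, then $z$ drops by at least $4>\pi$ at the $i$-th jump, so $n_{i+1}<n_i$. Natural numbers cannot decrease forever, and (L2) follows. If $b_f$ is true in $m_i$, then $\tau_i\vdash f$ by the definition of $\Dyn(\ell)$. If $\lambda_{f,j}$ is true in $m_i$, then the $i$-th trajectory, with $r=-(2k+2)\cos z$, certifies $(f,j)$, and $\tau_i\nvdash f$ by Lemma~\ref{lem:sound}. This proves (L3). By Lemma~\ref{lem:label}, $\alpha$ is a model.

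Conversely, let $\alpha$ be a model. Apply Lemma~\ref{lem:complete} to each $\tau_i$, and let $m_1,m_2,\dots$ be the labelling given by Lemma~\ref{lem:label} for the resulting levels. Let $u_i\ge0$ be least such that $\acc$ is true in $m_{i+u_i}$. Let $w_i<2^M$ be the number encoding $m_i$, and put
\[
n_i=2^{M+1}u_i+w_i .
\]
Then $n_i$ also encodes $m_i$. On the $i$-th trajectory define
\[
z(t)=2\pi n_i+\arccos\frac{-r(t)}{2k+2},
\]
where $r$ is the function given by Lemma~\ref{lem:complete}. Since $1\le r\le2k+1$, this is a Lipschitz function of $r$. Thus $z$ is absolutely continuous, takes values in $B_{n_i}$, and satisfies $r=-(2k+2)\cos z$.

All constraints other than the countdown now hold by (L1), (L3) and Lemma~\ref{lem:complete}. If $\acc$ is false in $m_i$, then $u_{i+1}=u_i-1$, so $n_i-n_{i+1}\ge2$ and $z$ drops by more than $3\pi>4$. We have built a run, and it is accepting because $\ell$ is final.

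As for the size, $\Cert(f,j)$ has $O(|f|)$ symbols, so $\Dyn(\ell)$ has $O((k+1)|\varphi|)$ symbols. The initial condition and each edge have $O(|\varphi|+k^2)$. The new constants are rationals with $O(|\varphi|^2)$ binary digits.
\end{proof}

By Proposition~\ref{prop:exp}, no polynomial-size translation has fewer auxiliary variables when $d=0$. Since $\autH_\varphi$ has one location and one loop per action, we also obtain the following.

\begin{corollary}
All traces of a system $\autH_S$ satisfy a \hyltl formula $\varphi$ if and only if $\autH_S\|\autH_{\neg\varphi}$ has no infinite run. This product has the same locations and edges as $\autH_S$.
\end{corollary}

The construction admits other trade-offs between operators, locations and variables.

\begin{theorem}\label{thm:variants}
Let $\varphi$ be a formula of \hyltl, under the assumptions of Theorem~\ref{thm:main}.
\begin{enumerate}
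\item[(a)] Using only $+,-,\cdot$ and the operators of $\varphi$, one can construct an equivalent BHA with at most $2^{O(|\varphi|)}(k+1)^k$ locations. It is plain if $k=0$. Otherwise it has one auxiliary variable if $d=0$, and $2d+2$ if $d>0$.
\item[(b)] If correctness is required only on traces whose trajectories are continuously differentiable in the interior of their domains, one auxiliary variable suffices for every $d$, both in Theorem~\ref{thm:main} and in~(a).
\item[(c)] If the components $P_1,P_2$ of a continuous surjection $\bbR\to\bbR^2$ are admitted as further operators, then for every $d$ there is an equivalent one-location BHA of polynomial size with at most three auxiliary variables.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Keep $r$ as a variable. The locations are the assignments $m$ in which at most one bit $\lambda_{f,j}$ is true for each $f$. The set $\Dyn(m)$ contains $f$ when $b_f$ is true, and $\Cert(f,j)$ when $\lambda_{f,j}$ is true. There is an edge $(m,a,m')$ when $\Step_a$ holds. It requires $\Out$ before the jump for the true $\lambda$-bits of $m$, and $\In$ after the jump for those of $m'$. A location is initial if it satisfies $\Start$, and its initial condition is $\In$ for its true $\lambda$-bits. It is final if $\acc$ is true. By Lemma~\ref{lem:sound}, an accepting run is a labelling, so accepted traces are models. Lemmas~\ref{lem:label} and~\ref{lem:complete} give an accepting run on each model. If $k=0$, no auxiliary variable occurs.

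(b) Take $Y=\{r\}$. Let $\Cert(f,j)$ consist of (C1) alone, with $h_f$ in place of $H_f$, and leave $\In$ and $\Out$ unchanged. Lemma~\ref{lem:sound} still holds: if $D(f)\ne\emptyset$ then $t_0$ is interior, so both (C1) and $f$ are tested at $t_0$. In Lemma~\ref{lem:complete}, drop the last summand of $\eta_f$. The verification of (C1), at the instants where it is tested, needs only that $h_f$ is continuous at $t_{j(f)}$ along $\tau$, and this now holds. The rest of both constructions is unchanged.

(c) Let $d>0$. By induction on their number, the terms $P_1(\theta),P_1(P_2(\theta)),\dots,P_1(P_2^{2d-1}(\theta))$ define a continuous surjection $\bbR\to\bbR^{2d}$. Substitute them for the variables $p_x,v_x$, and replace the sum in (C3) by $\dot\theta^2$. In Lemma~\ref{lem:sound}, $\theta$ is constant near $t_0$, and hence so are $p_x$ and $v_x$. In Lemma~\ref{lem:complete}, let $\theta$ be continuous, piecewise affine, and equal on $I_j$ to a preimage of the required values. The remaining auxiliary variables are $z$, $c$ and $\theta$.
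\end{proof}

Under our standing assumptions, Theorem~\ref{thm:old} is the case $k=0$ of part~(a). Part~(b) applies to every system whose flows solve differential equations with continuous right-hand sides.

\section{Formulas that need no auxiliary variable}

We now ask which formulas are equivalent to a plain BHA. Let $\FC$ be the set of all flow constraints of $\varphi$, and assume that they are derivative-free and polynomial, with rational coefficients. The automata may still use arbitrary constraints.

The \emph{type} of a trajectory $\tau$ is $\{f\in\FC\mid\tau\vdash f\}$. Reading flow constraints as propositional letters, $\varphi$ defines a language $L_\varphi$ of infinite words over $2^{\FC}\times A$. A trace is a model iff the word $(S_1,a_1)(S_2,a_2)\dots$ of its types and actions lies in $L_\varphi$. A B\"uchi automaton for $L_\varphi$ can be computed~\cite{Vardi86}.

For $S\subseteq\FC$, let $U_S$ be the set of last states of trajectories of type $S$, and define
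\[
S\sqsubseteq S'\quad\text{iff}\quad S\subseteq S'\text{ and }U_S\cap U_{S'}\ne\emptyset .
\]
We use standard facts on semialgebraic sets~\cite{Basu06}. Such a set has finitely many connected components. They are semialgebraic, and their descriptions are computable from a rational description of the set. Emptiness is decidable. Two points of a component are joined within it by a continuous semialgebraic path. The coordinates of such a path are piecewise monotone and continuously differentiable outside a finite set, so the path is absolutely continuous.

\begin{lemma}\label{lem:US}
Each set $U_S$ is semialgebraic and computable. Hence $\sqsubseteq$ is computable.
\end{lemma}

\begin{proof}
Consider the connected components of the set of valuations satisfying $S$. Call a component \emph{good} if, for each $f\in\FC\setminus S$, it contains a point where $f$ is false. A trajectory of type $S$ stays in a good component. Conversely, inside a good component we can visit one such point for each $f\in\FC\setminus S$ and then move to any prescribed point. So $U_S$ is the union of the good components.
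\end{proof}

\begin{theorem}\label{thm:zero}
For a formula $\varphi$ with derivative-free rational polynomial constraints, the following conditions are equivalent and decidable.
\begin{enumerate}
\item[(i)] Some plain BHA is equivalent to $\varphi$.
\item[(ii)] If $(S_1,a_1)(S_2,a_2)\dots\in L_\varphi$ and $S_i\sqsubseteq S'_i$ for all $i$, then $(S'_1,a_1)(S'_2,a_2)\dots\in L_\varphi$.
\end{enumerate}
The least number of auxiliary variables in a BHA equivalent to $\varphi$ is $0$ if they hold, and $1$ otherwise.
\end{theorem}

\begin{proof}
Assume (i), and take words as in (ii). Choose $y_i\in U_{S_i}\cap U_{S'_i}$. By traversing a trajectory that ends at $y_i$ first backwards and then forwards, we obtain trajectories $\tau_i$ and $\tau'_i$ from $y_i$ to $y_i$, of types $S_i$ and $S'_i$. The concatenation $\tau_i\cdot\tau'_i$ has type $S_i\cap S'_i=S_i$. Hence the trace $(\tau_1\cdot\tau'_1)a_1(\tau_2\cdot\tau'_2)a_2\dots$ is a model, and is accepted. Each $\tau'_i$ is a subtrajectory of $\tau_i\cdot\tau'_i$ with the same first and last states. The same sequence of locations therefore accepts $\tau'_1a_1\tau'_2a_2\dots$, which proves (ii).

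Assume (ii). We adapt the monotone closure of a word automaton (see~\cite[Lemma~2.4]{Kuperberg23}) by adding guards. Take a B\"uchi automaton for $L_\varphi$. By Lemma~\ref{lem:US}, each $U_S$ is a finite union of sets $W$ defined by conjunctions of constraints. The locations are the triples $(q,S,W)$, where $q$ is a state and $W$ is one of the sets for $U_S$. A location is initial or final when $q$ is, and $\Dyn(q,S,W)=S$. For each transition from $q$ to $q'$ on $(S,a)$, there is an $a$-edge from $(q,S,W)$ to every location $(q',S',W')$. It requires that the state before the jump lie in $W$.

A model is accepted by choosing the actual types of its trajectories. Conversely, consider an accepting run through locations $(q_i,S_i,W_i)$ on a trace with types $S'_i$. Then $(S_1,a_1)(S_2,a_2)\dots\in L_\varphi$ and $S_i\subseteq S'_i$. The last state of the $i$-th trajectory lies in $U_{S_i}\cap U_{S'_i}$, so $S_i\sqsubseteq S'_i$. By (ii), the trace is a model.

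Condition (ii) is an inclusion between two effectively given $\omega$-regular languages, so it is decidable. The last assertion follows from Theorem~\ref{thm:main}, since $d=0$.
\end{proof}

For instance, $\neg(x\ge0)$ needs its auxiliary variable, because $\emptyset\sqsubseteq\{x\ge0\}$. On the other hand, \hyltlp does not exhaust the formulas that need none, even up to equivalence.

\begin{proposition}\label{prop:strict}
There is a \hyltl formula with derivative-free linear constraints that is equivalent to a plain BHA, but to no formula of \hyltlp, whatever flow constraints the latter uses.
\end{proposition}

\begin{proof}
Let FO$^+$ be first-order logic on finite words with order, where the predicates on letters occur only positively. Kuperberg~\cite[Section~4]{Kuperberg23} gives a language $K$ of finite words over $2^{\{1,2,3\}}$ that is first-order definable and closed under enlarging letters, but not definable in FO$^+$. The same holds after removing the empty word, which is FO$^+$-definable.

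Let $X=\{x_1,x_2,x_3\}$ and $A=\{\mathit{go},\mathit{stop}\}$, and identify $l\in\{1,2,3\}$ with the constraint $x_l\ge0$. On infinite words \ltl expresses every first-order property~\cite{Gabbay80}. So there is a formula $\varphi$ saying that $\mathit{stop}$ occurs, and that the types of the trajectories before its first occurrence form a word of $K$. This formula satisfies condition (ii) of Theorem~\ref{thm:zero}.

For $S\subseteq\{1,2,3\}$ define $\tau_S$ on $[0,5]$ as follows. If $l\in S$, then $x_l$ is zero. Otherwise $x_l$ is a fixed smooth nonzero nonpositive function supported in $[l,l+1]$. Let $S\subseteq S'$. At each instant, the value and derivative of $\tau_{S'}$ either agree with those of $\tau_S$, or are both zero, as are those of $\tau_S$ at time $1/2$. Hence $\tau_S\vdash f$ implies $\tau_{S'}\vdash f$ for \emph{every} flow constraint $f$. On these trajectories, each flow constraint is thus a constant or a positive Boolean combination of the conditions $l\in S$.

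For a nonempty word $u=S_1\dots S_n$, put
\[
\alpha_u=\tau_{S_1}\,\mathit{go}\,\cdots\,\mathit{go}\,\tau_{S_n}\,\mathit{stop}\,(\tau_\emptyset\,\mathit{stop})^\omega .
\]
At the positions beyond $n$, each formula has a single truth value, independent of $u$. At the positions $1,\dots,n$, action literals depend only on whether the position is the first. By induction, each \hyltlp formula therefore has an FO$^+$ translation that gives its truth value at the positions $1,\dots,n$. Indeed, the semantic clauses of $\X$, $\U$ and $\R$ use their arguments positively, positions beyond $n$ contribute constants, and negated order atoms can be rewritten positively. If $\varphi$ were equivalent to a formula of \hyltlp, evaluating its translation at the first position would define $K$ in FO$^+$, a contradiction.
\end{proof}

\section{The construction at work}

The certificates can also be inserted by hand into a small automaton. Consider the negated liveness property of the thermostat in~\cite{Bresolin13b},
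\[
\F\bigl(\neg(x\ge18)\land\X\G\neg\mathit{on}\bigr),\qquad A=\{\mathit{on},\mathit{off}\}.
\]
Here $k=1$ and $d=0$. Taking $s$ itself as the auxiliary variable, the certificate is
\[
(18-x)+\bigl(1+(18-x)^2\bigr)s^2>0 .
\]
Three locations suffice. The first is initial and unconstrained, and on any action it may loop or move to the second. The second is also initial. It carries the certificate, is started or entered with $s\le0$, and is left with $s\ge0$ by an $\mathit{off}$-edge to the third. The third is final and unconstrained, and loops on $\mathit{off}$. By Lemmas~\ref{lem:sound} and~\ref{lem:complete}, this BHA is equivalent to the formula. The automaton in~\cite{Bresolin13b} has five locations and an extra action.

For an example with a derivative, take $\neg(\dot x>0)$ and the trajectory $x(t)=(t-1)^3$ on $[0,2]$. Its only violation is at $t=1$, and cutting at that instant destroys it: both halves respect $\dot x>0$. Here $H_f=-v_x$ and $\rhd_f$ is $\ge$. The choice $s=c=t-1$ and $p_x=v_x=0$ certifies the violation, with (C4) reading $(1-s^2)s^6\le s^4$. If the right half is replaced by $x(t)=t-1$, the trajectory has a corner at $t=1$ and respects $\dot x>0$. By Lemma~\ref{lem:sound}, it then has no certificate.

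\section{Conclusion}

For absolutely continuous trajectories and total continuous operators, we have translated all of \hyltl exactly, and in polynomial time, into one-location hybrid automata with auxiliary variables. One such variable suffices, and is needed in the worst case, when no derivative is negated or trajectories are continuously differentiable. For derivative-free rational polynomial constraints, one can decide whether a given formula needs it.

Several questions remain. We do not know whether the bound $2d+2$ can be lowered without an operator such as the space-filling curve of Theorem~\ref{thm:variants}(c), nor whether Theorem~\ref{thm:zero} extends to constraints with derivatives. Our results concern exactness and size, and the model checking problem itself remains undecidable. The certificates are nonlinear even for linear formulas, and their behavior in verification tools has yet to be tested.

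\end{document}
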